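\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\FD}{\mathrm{FD}}

\title{A Short Proof of the Policy Gradient Sample Complexity Bounds\\ for Nearly Deterministic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradients for robot controllers must be estimated from a limited number of rollouts. \citet{bastani} gave upper and lower bounds on the number that three standard estimators need when the noise in the dynamics is small. We give a short, self-contained proof of these bounds. We treat each estimator as a function of the noise and compare it with an independent copy. One concentration lemma then yields all three upper bounds, with no recursion on value functions. The proof also improves the dependence on the horizon, and closes the gap in the estimation error that was left open for the estimator based on the policy gradient theorem. Two of the original upper bounds have incorrect dimension factors; we prove corrected bounds and give counterexamples to the printed ones.
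\end{abstract}

\section{Introduction}

Many reinforcement learning algorithms improve a policy $\pi_\theta$ by following an estimate of $\nabla_\theta J(\theta)$, where $J$ is the expected total reward. The estimate may come from (i) differentiating a known model, (ii) the policy gradient theorem, or (iii) finite differences. \citet{bastani} compared these choices for smooth dynamics with sub-Gaussian noise of small scale $\sigma$. His main result consists of one theorem for each estimator (Theorems 4.6, 4.7 and 4.11 of that paper). Together they show that the first and third estimators become cheap as $\sigma\to0$, while the second does not.

The original proof works backward in time with value functions. It runs a separate induction for the deviation of each estimator, and further inductions for the Lipschitz constants of the value function and its derivatives. It then converts these estimates into tail bounds twice, once for sub-Gaussian and once for sub-exponential variables.

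\paragraph{Main results.}
We reprove all three theorems, including their lower bounds. The upper bounds need only the chain rule along a rollout, a coupling of two rollouts, and one concentration lemma. The lower bounds need only the fact that a spread-out distribution puts little mass on a small ball. Apart from textbook inequalities, we import only the policy gradient theorem, which identifies the mean of the second estimator. In terms of $\sigma$, the error $\epsilon$ and the number $d_\Theta$ of policy parameters, the worst-case sample complexities are as follows:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item Model-based: $\tilde\Theta(\sigma^2/\epsilon^2)$.
\item Policy gradient theorem: $\tilde\Theta(1/\epsilon^2)$. The earlier lower bound was $\tilde\Omega(1/\epsilon)$.
\item Finite differences: $\tilde\Theta(\sigma^2d_\Theta^2/\epsilon^4)$ per evaluation point.
\end{itemize}
After each theorem we quote the original bounds and derive them from ours. The exceptions are the dimension factors in the model-based and finite-difference upper bounds, which are false as printed (Section~\ref{sec:disc}). Our versions are stronger than the original ones with the dimensions corrected.

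\paragraph{Related work.}
We know of no proof of these theorems other than the original. From \citet{bastani} we keep the model, the linear example in Theorem~\ref{thm:mb}, the idea of amplifying the first step, and the reduction in the lower bound of Theorem~\ref{thm:pg}. Fixing the noise and propagating Lipschitz constants forward is a familiar device; \citet{wang} use it for the dependence of the return on $\theta$. The variance of policy gradient estimators has since been studied in related models by \citet{suh} and \citet{han}, among others.

Our concentration lemma combines known ideas. Measuring noise by the hyperbolic cosine of its distance to an independent copy follows \citet{kontorovich}. Dimension-free bounds through the hyperbolic cosine of a norm go back to \citet{ps} and \citet{pinelis}; see also \citet{jin} and \citet{maurer} for vectors with sub-Gaussian or sub-exponential norm. The expansion in random signs is the classical proof of Khintchine's inequality, and averaging over a Gaussian parameter is standard \citep[Chapter~2]{wainwright}. We prove the version that we need in full.

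Our finite-difference bias estimate is the usual one; compare \citet[Theorem~2.1]{berahas}. \citet{lam} obtain lower bounds from functions that are steep at the origin but uniformly small, and our sum of sines rests on the same principle.

\section{Preliminaries}

States lie in $\R^{d_S}$, actions in $\R^{d_A}$, and parameters in $\R^{d_\Theta}$. Starting from a fixed $s_0$, the system evolves by
\[
s_{t+1}=f(s_t,a_t)+\zeta_t ,
\]
where the $\zeta_t$ are independent. Under the policy $a_t=\pi_\theta(s_t)$, the return over $T$ steps and its mean are
\[
\hat J(\theta;\vec\zeta)=\sum_{t=0}^{T-1}R(s_t,a_t),\qquad J(\theta)=\E\hat J(\theta;\vec\zeta),
\]
where $\vec\zeta=(\zeta_0,\dots,\zeta_{T-1})$. As in \citet[Remark~2.1]{bastani} and in his examples, $f$, $R$ and the law of $\zeta_t$ may depend on $t$. We use the Euclidean norm for vectors and the operator norm for derivatives. The upper bounds apply equally to open subsets of these spaces, provided that the rollouts and finite-difference segments stay inside them.

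\section{Policy Gradient Algorithms}

Each algorithm averages $n$ independent copies of a random vector $X$.

\paragraph{Model-based policy gradient.}
Here $X_\MB=\nabla_\theta\hat J(\theta;\vec\zeta)$, and the target is $\nabla J(\theta)$.

\paragraph{Policy gradient theorem.}
The actions are perturbed to $a_t=\pi_\theta(s_t)+\xi_t$, with independent $\xi_t$ of mean zero and density $p_\xi$. Let $\tilde V_t(s)$ be the expected reward collected from time $t$ onward by this policy, starting at $s$. The target is the gradient of $\tilde J(\theta)=\tilde V_0(s_0)$, and
\[
X_\PG=\sum_{t=0}^{T-1}\hat A_t\,\nabla_\theta\log p_\xi(a_t-\pi_\theta(s_t)),\qquad
\hat A_t=\sum_{i=t}^{T-1}R(s_i,a_i)-\tilde V_t(s_t),
\]
where $s_t$ and $a_t$ are held fixed in the derivative. The policy gradient theorem \citep{williams,sutton} states that $\E X_\PG=\nabla\tilde J(\theta)$.

\paragraph{Finite-difference policy gradient.}
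Given a step $\lambda>0$ and the standard basis $(e_k)$, let
\[
X_\FD=\sum_{k=1}^{d_\Theta}\frac{\hat J(\theta+\lambda e_k;\vec\zeta^{\,k,+})-\hat J(\theta-\lambda e_k;\vec\zeta^{\,k,-})}{2\lambda}\,e_k ,
\]
where the $\vec\zeta^{\,k,\pm}$ are independent copies of $\vec\zeta$. The target is $\nabla J(\theta)$. One sample uses $2d_\Theta$ rollouts.

\section{Main Results}

\paragraph{Sample complexity.}
We measure the cost of an algorithm as follows.

\begin{definition}
The \emph{sample complexity} $n(\epsilon,\delta)$ is the least $n\ge1$ for which the average of $n$ samples is at distance less than $\epsilon$ from the target with probability at least $1-\delta$.
\end{definition}

We write $N(U)=\lceil U^2\log(2/\delta)\rceil$. Thus $n\le N(U)$ is an explicit form of $\sqrt n=\tilde O(U)$.

\paragraph{Assumptions.}
The closed-loop dynamics and rewards are
\begin{align*}
f_\theta(s)&=f(s,\pi_\theta(s)), & R_\theta(s)&=R(s,\pi_\theta(s)),\\
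\tilde f_\theta(s,\xi)&=f(s,\pi_\theta(s)+\xi), & \tilde R_\theta(s)&=\E_\xi R(s,\pi_\theta(s)+\xi).
\end{align*}
A random vector $Z$ is \emph{$\sigma$-sub-Gaussian} if each coordinate has mean zero and satisfies $\E e^{vZ_j}\le e^{v^2\sigma^2/2}$ for all real $v$. The coordinates may be dependent.

\begin{assumption}
The maps $f$, $R$, $\pi_\theta$ and the four maps above are $C^2$, Lipschitz, and have Lipschitz derivatives, jointly in all arguments including $\theta$. Each $\zeta_t$ is $\sigma$-sub-Gaussian, where $\sigma>0$.
\end{assumption}

These are the hypotheses used in the original upper bounds. We call a system that satisfies them \emph{admissible}. Let $L_h$ be the Lipschitz constant of $h$ (maximized over $t$), let $\bar L_h=\max\{L_h,L_{\nabla h},1\}$, and put
\[
K=\bar L_{R_\theta},\qquad L=\bar L_{f_\theta},\qquad \tilde L=\bar L_{\tilde f_\theta},\qquad \Lambda=\sum_{t=0}^{T-2}L^t .
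\]
Comparison with an integral, together with $1-e^{-x}\ge x/(1+x)$, gives
\begin{equation}\label{eq:Lambda}
\Lambda\ge L^{T-2}\int_0^{T-1}L^{-u}\,du\ge\frac{(T-1)L^{T-2}}{1+\log L^T}.
\end{equation}

\paragraph{Main theorems.}
In the lower bounds, $\delta\le1/2$, and we may prescribe any $T\ge2$, $L\ge1$, $\sigma>0$ and integer $m\ge1$. We begin with the model-based estimator.

\begin{theorem}\label{thm:mb}
Every admissible system satisfies
\[
n_\MB\le N\big(2T^{9/2}KL^{2T}\sigma\sqrt{d_S}/\epsilon\big).
\]
A scalar linear system with $f_\theta(s)=(L+\theta)s$ satisfies, at $\theta=0$,
\[
\sqrt{n_\MB}\ge(T-2)L^{T-3}\sigma/(4\epsilon).
\]
An admissible system with $K=O(1)$, $d_A=d_\Theta=1$ and $d_S=m+1$ satisfies
\[
\sqrt{n_\MB}\ge\frac{M}{6\epsilon},\qquad\text{where}\quad M=\sum_{t=0}^{T-2}L^t\min\{L^t\sigma\sqrt m,1\}.
\]
\end{theorem}

\begin{remark}
The original bounds on $\sqrt{n_\MB}$ are $\tilde O(T^8KL^{5T}\sigma d_A/\epsilon)$ and $\tilde\Omega(TL^{T-3}\sigma/\epsilon)$. Here $d_A$ should be $d_S$, as it is in the original proof. Our first two inequalities imply these bounds. The linear system is the original example, and it is Lipschitz in $s$ but not jointly in $(\theta,s)$. We add the third inequality to supply an admissible example; see Section~\ref{sec:disc}.
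\end{remark}

Next is the estimator based on the policy gradient theorem.

\begin{theorem}\label{thm:pg}
Let $d=\max\{d_S,d_A\}$. If $p_\xi=\mathcal N(0,\sigma^2I)$, every admissible system satisfies
\[
n_\PG\le N\big(\max\{64\,T^{7/2}(L_R+L_{\tilde R_\theta})\bar L_fL_\pi\tilde L^Td/\epsilon,\ 1\}\big).
\]
Conversely, there is a noiseless admissible system with $K=d_A=1$ for which the following holds. Let $p_\xi$ be differentiable, with $\xi p_\xi(\xi)\to0$ as $|\xi|\to\infty$, and let $n_\xi$ be the sample complexity of estimating the mean of $\xi\,(\log p_\xi)'(\xi)$ by averaging. Then
\[
n_\PG(\epsilon,\delta)=n_\xi(\epsilon/L^{T-2},\delta).
\]
If $p_\xi$ is Gaussian, with any variance, then $\sqrt{n_\PG}\ge L^{T-2}/(2\epsilon)$.
\end{theorem}

\begin{remark}
The original upper bound has $T^6d^4$ in place of $T^{7/2}d$, and restricts $\epsilon$. The first original lower bound is the inequality ``$\ge$'' in our identity. The second is $n_\PG=\tilde\Omega(\min\{L^T/\epsilon,1/\delta\})$, though its proof gives $L^{T-2}$ in place of $L^T$. Since $n\ge\sqrt n$, our Gaussian bound gives $n_\PG\ge L^{T-2}/(2\epsilon)$ for every $\epsilon$. Squaring it gives $n_\PG\ge L^T/(4\epsilon)$ for $\epsilon\le L^{T-4}$.
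\end{remark}

The last theorem concerns finite differences.

\begin{theorem}\label{thm:fd}
With $\lambda=\epsilon/(T^4KL^{2T}\sqrt{d_\Theta})$, every admissible system satisfies
\[
n_\FD\le N\big(4T^{13/2}K^2L^{3T}\sigma\sqrt{d_S}\,d_\Theta/\epsilon^2\big).
\]
Conversely, for any $d_\Theta$ and $\epsilon\le1$, there is an admissible system with $K\le\sqrt5$, $d_A=d_\Theta$ and $d_S=d_\Theta+m$ such that, for every $\lambda>0$,
\[
\sqrt{n_\FD}\ge\Lambda L^{2(T-2)}\sigma\sqrt m\,d_\Theta/(23\epsilon^2).
\]
\end{theorem}

\begin{remark}
The original upper bound on $\sqrt{n_\FD}$ is $\tilde O(T^9K^2L^{5T}\sigma d_A^2\sqrt{d_\Theta}/\epsilon^2)$. Its proof writes $d_A$ once for the dimension of the noise and once for that of $\theta$, so $d_A^2$ should be $d_Sd_\Theta$. Our bound implies this corrected one, and implies the printed one whenever $d_Sd_\Theta\le d_A^4$. The original lower bound is $\tilde\Omega(TL^{3(T-3)}\sigma d_\Theta/\epsilon^2)$. Ours gives it with $m=1$, up to the logarithm in \eqref{eq:Lambda}, and with $m=T^2$ without any logarithm.
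\end{remark}

\paragraph{Proof strategy.}
The upper bounds rest on two lemmas. The first, proved in Appendix~\ref{app:lip}, says that the return is smooth in the parameters and the noise together.

\begin{lemma}\label{lem:smooth}
As functions of $(\theta,\vec\zeta)$, the return $\hat J$ is $C_1$-Lipschitz and its gradient is $C_2$-Lipschitz, where $C_1=T^2KL^T$ and $C_2=T^4KL^{2T}$. Moreover, $\nabla J=\E\nabla_\theta\hat J$, so $\nabla J$ is $C_2$-Lipschitz.
\end{lemma}

The second, proved in Appendix~\ref{app:tech}, does not involve the dimension of the estimator.

\begin{lemma}\label{lem:conc}
Let $Z,Z'$ be i.i.d.\ $\sigma$-sub-Gaussian vectors in $\R^{d_Z}$, and let $X=G(Z)$ take values in a Euclidean space. Let $b>0$, and suppose that either
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] $G$ is $c$-Lipschitz and $b\ge c\sigma\sqrt{d_Z}$, or
\item[(b)] $\|G(z)\|\le c\,\E\|z-Z'\|^2$ for all $z$, and $b\ge\max\{8c\sigma^2d_Z,\epsilon/2\}$.
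\end{enumerate}
Then the average of $N(2b/\epsilon)$ independent copies of $X$ is at distance less than $\epsilon$ from $\E X$ with probability at least $1-\delta$.
\end{lemma}

Case (a) covers $X_\MB$ and $X_\FD$. Case (b) covers $X_\PG$ with $c$ proportional to $\sigma^{-2}$, which is why $\sigma$ cancels in Theorem~\ref{thm:pg}.

The admissible examples in the three theorems differ only in their rewards, noise and dimensions. They share the following dynamics, which we call the \emph{amplifier}. The state is $(x,y)\in\R^{d_\Theta}\times\R^m$, initially zero. The policy is $\pi_\theta\equiv\theta$, and we estimate the gradient at $\theta=0$. The first step sets $x_1=a_0$ and $y_1=(\zeta,\dots,\zeta)$ for a scalar noise $\zeta$. Every later step multiplies the state by $L$ and has no noise. Thus $\bar L_{f_\theta}=L$. Writing $\bar y=m^{-1/2}\sum_jy_j$, which is $1$-Lipschitz in $y$, we have
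\[
x_t=L^{t-1}a_0,\qquad \bar y_t=L^{t-1}\sqrt m\,\zeta\qquad(t\ge1).
\]

\section{Discussion}\label{sec:disc}

\paragraph{Dependence on $\sigma$.}
For admissible systems, a lower bound on $\sqrt{n_\MB}$ cannot grow linearly in $\sigma$ indefinitely, because $\|X_\MB\|\le C_1$ whatever the noise. For small $\sigma$, our admissible example with $m=1$ does attain the original rate. If $\sigma\le1$, then $M\ge\Lambda\sigma$, and \eqref{eq:Lambda} applies. If $\sigma\le1/T$, then even $M\ge(T-1)L^{T-2}\sigma$. Indeed, when $L^{T-2}\sigma\ge1$ the last term of $M$ suffices, and otherwise $M=\sigma\sum_tL^{2t}$ and we apply the AM--GM inequality.

\paragraph{Dependence on $\epsilon$.}
The exponents of $\epsilon$ match in all three theorems. For Theorem~\ref{thm:pg}, this confirms the expectation in \citet[Remark~4.8]{bastani}. Our finite-difference example depends on $\epsilon$. This is necessary for a $C^2$ objective, since for a fixed one the bias is $o(\lambda)$.

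\paragraph{Dependence on $d_S$.}
The model-based upper bound fails with $d_A$ in place of $d_S$. In the third inequality of Theorem~\ref{thm:mb}, take $T=2$, $L=1$ and $\sigma=\epsilon=m^{-1/2}$. Then $\sqrt{n_\MB}\ge\sqrt m/6$, whereas the printed bound is $\tilde O(1)$.

\paragraph{Dependence on $d_\Theta$.}
The printed finite-difference upper bound fails even when $d_S=d_A=1$. Take $T=2$, $s_0=0$, $f(s,a)=a$, $R(s,a)=s$, Gaussian noise, and
\[
\pi_\theta\equiv\kappa^2\sum_k\sin(\theta_k/\kappa),\qquad\kappa=2\epsilon/\sqrt{d_\Theta},\qquad\epsilon\le1/2 .
\]
Then $K=L=1$, and the return is \eqref{eq:sines} below with $B=\Lambda=m=1$. The argument there gives $\sqrt{n_\FD}\ge\sigma d_\Theta/(23\epsilon^2)$ for every $\lambda$, whereas the printed bound is $\tilde O(\sigma\sqrt{d_\Theta}/\epsilon^2)$.

\paragraph{Dependence on $T$.}
The factor $L^{5T}$ has become $L^{2T}$ in Theorem~\ref{thm:mb} and $L^{3T}$ in Theorem~\ref{thm:fd}. The lower bounds show that these exponential rates are optimal, in the first case by taking $m=1$ and $\sigma\le L^{-T}$.

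\section{Conclusion}

Viewing a rollout as a function of its noise reduces the three upper bounds to one concentration lemma, and elementary small-ball estimates give the lower bounds. We have not optimized the powers of $T$. Like the original theorem statements, our lower bounds do not track factors of $\log(1/\delta)$.

\appendix

\section{Proof of Theorem~\ref{thm:mb}}

\paragraph{Upper bound.}
By Lemma~\ref{lem:smooth}, $X_\MB$ is unbiased and is a $C_2$-Lipschitz function of $\vec\zeta\in\R^{Td_S}$. Apply Lemma~\ref{lem:conc}(a) with $b=C_2\sigma\sqrt{Td_S}$.

\paragraph{Lower bound for the linear system.}
We may assume $T\ge3$. Let $f(s,a)=Ls+a$, $\pi_\theta(s)=\theta s$ and $s_0=0$. The only noise is $\zeta_0\sim\mathcal N(0,\sigma^2)$, and the only reward is $s_{T-1}=(L+\theta)^{T-2}\zeta_0$. At $\theta=0$, the error after $n$ samples is Gaussian with standard deviation $(T-2)L^{T-3}\sigma/\sqrt n$. By Lemma~\ref{lem:ball}, this is at most $4\epsilon$ when $n=n_\MB$.

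\paragraph{Lower bound for an admissible system.}
Use the amplifier with $d_\Theta=1$ and $\zeta=\sigma U$, where $U$ is the average of three independent uniform signs. Fix a smooth compactly supported $\psi$ with $\psi(u)=u$ on $[-1,1]$. Let the reward at time $t$ be
\[
\psi(x)\,\psi\big(\bar y/\max\{L^{t-1}\sigma\sqrt m,1\}\big).
\]
Then $K=O(1)$ and $X_\MB=MU$, so the error is $M$ times an average of $3n$ signs. Its possible values are spaced $2M/(3n)$ apart. By the central binomial estimate $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le\sqrt{2/(\pi k)}$, each has probability less than $1/(2\sqrt n)$. For $n=n_\MB$, the interval $(-\epsilon,\epsilon)$ must therefore contain $j>\sqrt n$ of them. Since $j\ge2$,
\[
2\epsilon>(j-1)\frac{2M}{3n}\ge\frac{jM}{3n}>\frac{M}{3\sqrt n}.
\]
This is the third inequality. \qed

\section{Proof of Theorem~\ref{thm:pg}}

\paragraph{Upper bound.}
Let $Z$ collect all the $\xi_t$ and $\zeta_t$, so that $d_Z\le2Td$. Let $Z'$ be an independent copy, let $\E'$ average over $Z'$ alone, and put $\rho=\|Z-Z'\|$. Fix $t$, and run a second rollout from $s_t'=s_t$ using the noise $Z'$. Then
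\[
\|s_{i+1}-s'_{i+1}\|\le\tilde L\|s_i-s_i'\|+(L_f+1)\rho,
\qquad\text{so}\qquad
\|s_i-s_i'\|\le2T\bar L_f\tilde L^T\rho .
\]
We have $\tilde V_t(s_t)=\E'\sum_{i\ge t}\tilde R_\theta(s_i')$ and $|R(s_i,a_i)-\tilde R_\theta(s_i)|\le L_R\E'\|\xi_i-\xi_i'\|$. Hence
\[
|\hat A_t|\le\sum_{i\ge t}\E'\big[L_R\rho+L_{\tilde R_\theta}\|s_i-s_i'\|\big]\le C\,\E'\rho,
\qquad C=2T^2(L_R+L_{\tilde R_\theta})\bar L_f\tilde L^T .
\]
In $X_\PG$, the factor multiplying $\hat A_t$ is $\nabla_\theta\pi_\theta(s_t)^\top\xi_t/\sigma^2$. Also, $\sum_t\|\xi_t\|\le\sqrt T\|Z\|\le\sqrt T\,\E'\rho$, because $\E'Z'=0$. Therefore
\[
\|X_\PG\|\le c\,(\E'\rho)^2\le c\,\E'\rho^2,\qquad c=CL_\pi\sqrt T/\sigma^2 .
\]
Apply Lemma~\ref{lem:conc}(b) with $b=\max\{16CL_\pi T^{3/2}d,\epsilon/2\}$.

\paragraph{Lower bound for general action noise.}
Use the amplifier with $d_\Theta=1$ and $\zeta=0$, and let the only reward be $x_{T-1}$. Put $B=L^{T-2}$, so that $\tilde J(\theta)=B\theta$. Actions after the first have no effect, so at $\theta=0$ we have $\hat A_0=B\xi_0$ and $\hat A_t=0$ for $t\ge1$. Thus
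\[
X_\PG-\nabla\tilde J(0)=-B\big(\xi_0(\log p_\xi)'(\xi_0)+1\big).
\]
Integration by parts gives $\E[\xi(\log p_\xi)'(\xi)]=\int\xi p_\xi'(\xi)\,d\xi=-1$. Hence $n_\PG(\epsilon,\delta)=n_\xi(\epsilon/B,\delta)$.

\paragraph{Lower bound for Gaussian action noise.}
The error is now $B(\chi_n^2/n-1)$. Let $\eta=\epsilon/B$ and $n=n_\PG$. We must show that $\eta\sqrt n\ge1/2$, so assume $\eta<1/2$. With $k=n/2$, the density of $V=\log(\chi_n^2/n)$ is
\[
\frac{k^ke^{k(v-e^v)}}{\Gamma(k)}\le\frac{k^ke^{-k}}{\Gamma(k)}\le\sqrt{\frac k{2\pi}}\le\frac{\sqrt n}3,
\]
by Stirling's inequality $\Gamma(k)\ge\sqrt{2\pi}\,k^{k-1/2}e^{-k}$. An error smaller than $\epsilon$ forces $-2\eta<V<\eta$, which has probability at most $\eta\sqrt n$. Hence $\eta\sqrt n\ge1/2$. \qed

\section{Proof of Theorem~\ref{thm:fd}}

\paragraph{Upper bound.}
The $k$th coordinate of $\E X_\FD$ is the average of $\partial_kJ(\theta+ue_k)$ over $|u|\le\lambda$. By Lemma~\ref{lem:smooth}, it is within $C_2\lambda/2$ of $\partial_kJ(\theta)$. Our choice $\lambda=\epsilon/(C_2\sqrt{d_\Theta})$ thus makes the bias at most $\epsilon/2$.

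By the same lemma, the $k$th coordinate of $X_\FD$ is $C_1/(\sqrt2\lambda)$-Lipschitz in $(\vec\zeta^{\,k,+},\vec\zeta^{\,k,-})$. These blocks are disjoint, so $X_\FD$ has the same Lipschitz constant in all $2d_\Theta Td_S$ noise coordinates. Apply Lemma~\ref{lem:conc}(a) with error $\epsilon/2$ and
\[
b=C_1\sigma\sqrt{d_\Theta Td_S}/\lambda=C_1C_2\sigma\sqrt{Td_S}\,d_\Theta/\epsilon .
\]

\paragraph{Lower bound.}
Use the amplifier with $\zeta\sim\mathcal N(0,\sigma^2)$. Put $B=L^{T-2}$ and $\kappa=2\epsilon/(B\sqrt{d_\Theta})$. The reward is $\bar y$ at every step, plus $\kappa^2\sum_k\sin(x_k/\kappa)$ at the last step, where $k$ ranges over the coordinates of $x$. Its Hessian has norm at most $1$, and its gradient has norm at most $\sqrt{1+\kappa^2d_\Theta}\le\sqrt5$. The return is
\begin{equation}\label{eq:sines}
\hat J(\theta;\zeta)=\Lambda\sqrt m\,\zeta+\kappa^2\sum_k\sin(B\theta_k/\kappa),
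\end{equation}
so $\|\nabla J(0)\|=2\epsilon$. With $\omega=B\lambda/\kappa$, the error after $n$ samples has law $\mathcal N(\mu,\tau^2I)$, where
\[
\mu=\Big(\frac{\sin\omega}{\omega}-1\Big)\nabla J(0),\qquad\tau=\frac{\Lambda\sigma\sqrt m}{\lambda\sqrt{2n}} .
\]
If $n=n_\FD$ is finite, Lemma~\ref{lem:ball} gives $\|\mu\|<\epsilon$ and $\tau\sqrt{d_\Theta}\le4\epsilon$. The first inequality forces $\sin\omega/\omega>1/2$, hence $\omega<2$, that is, $\lambda<4\epsilon/(B^2\sqrt{d_\Theta})$. The second then gives
\[
\sqrt n\ge\frac{\Lambda\sigma\sqrt{md_\Theta}}{4\sqrt2\,\lambda\epsilon}\ge\frac{\Lambda B^2\sigma\sqrt m\,d_\Theta}{16\sqrt2\,\epsilon^2},
\]
and $16\sqrt2<23$. \qed

\section{Bounds on Lipschitz Constants}\label{app:lip}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Call a map \emph{$(\alpha,\beta)$-smooth} if it is $\alpha$-Lipschitz and its derivative is $\beta$-Lipschitz. By the chain rule, following such a map by a $(c,c)$-smooth map gives a $(c\alpha,\,c(\beta+\alpha^2))$-smooth map.

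Regard $w_t=(\theta,s_t)$ as a function of $(\theta,\vec\zeta)$. We show that it is $((t+1)L^t,\,t^3L^{2t})$-smooth. This is clear for $t=0$. In the identity $w_{t+1}=(0,f_\theta(s_t))+(\theta,\zeta_t)$, the first term is an $(L,L)$-smooth function of $w_t$, and the second is $(1,0)$-smooth. The induction step is therefore
\[
(t+1)L^{t+1}+1\le(t+2)L^{t+1},\qquad\big(t^3+(t+1)^2\big)L^{2t+1}\le(t+1)^3L^{2t+2}.
\]
One more composition shows that $R_\theta(s_t)$ is $(K(t+1)L^t,\,K(t+1)^3L^{2t})$-smooth. Summing over $t<T$ gives $C_1$ and $C_2$. Since $\nabla_\theta\hat J$ is bounded, we may differentiate under the expectation.
\end{proof}

\section{Technical Lemmas (Sub-Gaussian Random Vectors)}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Put $Y=G(Z)-G(Z')$ and $u=\epsilon/(2b^2)$. We first show that
\begin{equation}\label{eq:one}
\E\cosh(u\|Y\|)\le e^{u^2b^2}.
\end{equation}
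Let $W=\|Z-Z'\|/(\sigma\sqrt{d_Z})$. The function $x\mapsto\cosh\sqrt x$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. So for every real $v$,
\begin{equation}\label{eq:W}
\E\cosh(vW)\le\frac1{d_Z}\sum_j\E\cosh\big(v(Z_j-Z_j')/\sigma\big)\le e^{v^2}.
\end{equation}
In case (a), $\|Y\|\le bW$, and \eqref{eq:one} follows. In case (b), $\|X\|/b\le\E[W^2/8\mid Z]$. With an independent $g\sim\mathcal N(0,1)$, Jensen's inequality and \eqref{eq:W} give
\[
\E e^{\|X\|/b}\le\E e^{W^2/8}=\E\cosh(gW/2)\le\E e^{g^2/4}=\sqrt2 ,
\]
so $\E\cosh(\|Y\|/b)\le2$. Since $ub\le1$, the power series gives $\cosh(ubx)-1\le u^2b^2(\cosh x-1)$. Taking $x=\|Y\|/b$ yields $\E\cosh(u\|Y\|)\le1+u^2b^2$, which proves \eqref{eq:one}.

Now take independent copies $Y_i=X_i-X_i'$ of $Y$ and independent uniform signs $r_i$, for $i\le n$. For each integer $k\ge0$,
\[
\E_r\Big\|\sum_ir_iY_i\Big\|^{2k}=\E_r\Big(\sum_{i,j}r_ir_j\langle Y_i,Y_j\rangle\Big)^k\le\E_r\Big(\sum_ir_i\|Y_i\|\Big)^{2k}.
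\]
Indeed, after expanding, every product of signs has mean $0$ or $1$, so we may apply the Cauchy--Schwarz inequality term by term. Let $S=\sum_i(X_i-\E X)$. We use Jensen's inequality over the $X_i'$, then the symmetry of the $Y_i$, and then the last display:
\begin{align*}
\E\cosh(u\|S\|)&\le\E\cosh\Big(u\Big\|\sum_iY_i\Big\|\Big)=\E\cosh\Big(u\Big\|\sum_ir_iY_i\Big\|\Big)\\
&\le\E\cosh\Big(u\sum_ir_i\|Y_i\|\Big)=\big(\E\cosh(u\|Y\|)\big)^n .
\end{align*}
By \eqref{eq:one} and Markov's inequality,
\[
\Pr[\|S\|\ge n\epsilon]\le2e^{-un\epsilon+nu^2b^2}=2e^{-n\epsilon^2/(4b^2)}.
\]
This is at most $\delta$ for $n=N(2b/\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $Y\sim\mathcal N(\mu,\tau^2I_q)$ with $\tau>0$. If $\Pr[\|Y\|<\epsilon]\ge1/2$, then $\|\mu\|<\epsilon$ and $\tau\sqrt q\le4\epsilon$.
\end{lemma}

\begin{proof}
If $\|\mu\|\ge\epsilon$, the ball $\{\|y\|<\epsilon\}$ is a bounded subset of a half-space whose boundary contains $\mu$, so its probability is less than $1/2$. For the second claim, a Gaussian integral gives
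\[
\tfrac12e^{-1/2}\le\E e^{-\|Y\|^2/(2\epsilon^2)}=\Big(1+\frac{\tau^2}{\epsilon^2}\Big)^{-q/2}e^{-\|\mu\|^2/(2\epsilon^2+2\tau^2)}\le\frac{\epsilon}{\tau\sqrt q},
\]
where we used $(1+x)^q\ge qx$. Finally, $2\sqrt e<4$.
\end{proof}

\end{document}
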